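# Comparing Time-Space Schemes for Graphical Models through Nested Sums

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mateescu and Dechter showed that, on graphical models with no determinism, AND/OR Adaptive Caching (**AOC(i)**) can traverse the same context minimal graph as any execution, with static variable choices, of Variable Elimination and Conditioning (**VEC(i)**) or Tree Decomposition with Conditioning (**TDC(i)**). We give a short, self-contained proof of both results by one construction: write down the formula that the execution evaluates, and take the nesting of its summation signs as the pseudo tree. We also show that **AOC(i)** evaluates no node more often than **VEC(i)**. The same holds for **TDC(i)** when neighboring clusters order their separator alike, and this condition cannot be dropped.

## 1 Introduction

This paper revisits the comparison of three exact algorithms that trade space for time. All three store tables on at most $i$ variables. **VEC(i)** alternates elimination and conditioning, following [Rish and Dechter, 2000]. **TDC(i)** searches inside the clusters of a tree decomposition with small separators, following [Dechter and El Fattah, 2001]. **AOC(i)** searches along a pseudo tree [Freuder and Quinn, 1985], with caches that are periodically purged.

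The main result of [Mateescu and Dechter, 2007], their Theorems 4 and 5, is that **AOC(i)** simulates the other two schemes when there is no determinism. For **VEC(i)**, their proof reorders the variables, builds a new elimination tree, and compares contexts by induction on the number of conditioning variables. The base case rests on an earlier theorem equating Variable Elimination with AND/OR search [Mateescu and Dechter, 2005]. For **TDC(i)**, a separate argument rearranges and glues the pseudo trees of the clusters.

We read the pseudo tree directly off the formula being evaluated. The context of a variable is then the set of free variables of its sum (Lemma 1). This replaces the reordering, the induction on conditioning variables and the gluing. The earlier theorem is not used, and its equality of search graphs becomes a special case. The only other ingredient is a description of when a cache lookup succeeds (Lemma 2). Our Theorems 1 and 2 contain the two original statements. The rest of Section 5 concerns the finer question of how often **TDC(i)** repeats an evaluation.

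The algorithms and the simulation statements are due to Mateescu and Dechter, and our pseudo trees are essentially theirs. Viewing inference as a bracketing of a sum of products is classical [Dechter, 1999; Aji and McEliece, 2000], and other simulations of inference by search appear in [Bacchus *et al.*, 2009]. Darwiche [2000] obtains a tree for search by recording which factors an elimination combines, and counts calls by a recurrence along that tree. Deeds *et al.* [2025] analyze a modified form of caching with purges for database queries. The idea behind Lemma 3, counting through a set of relevant ancestors, should be credited to these last two works. Deeds *et al.* also show that tree decompositions strictly improve on a single pseudo tree with purges in their cost model. Proposition 1 is a small instance of that phenomenon for the unmodified **AOC(i)**.

## 2 Preliminaries

**DEFINITION 1 (graphical model)** *A* graphical model *has a set of variables, a finite domain $D_X$ for each variable $X$, and a set of real-valued functions with nonempty scopes. Two variables are* adjacent *in its* primal graph *if some scope contains both.*

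The task is to sum the product of the functions over all assignments. Beliefs are ratios of such sums. We assume throughout that there is *no determinism*: the functions are strictly positive, so no algorithm prunes any value.

**DEFINITION 2 (pseudo tree, context)** *A* pseudo tree *is a rooted tree on the variables in which, of any two adjacent variables, one is an ancestor of the other. The* context $ctx(X)$ *consists of the proper ancestors of $X$ that are adjacent to $X$ or to a descendant of $X$.*

For a disconnected primal graph we allow a forest. If $P$ is the parent of $X$, then $ctx(X)\subseteq ctx(P)\cup\{P\}$.

**DEFINITION 3 (nested sum)** *A* nested sum *is an expression made of products and summations, with one occurrence of each function and one sign $\sum_X$ for each variable $X$, such that:*

*(a) each function lies inside the sums over all of its variables;*

*(b) the innermost sum around a function is over one of its variables.*

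*In the* tree *of a nested sum, the parent of $X$ is the variable of the innermost sum enclosing $\sum_X$.*

## 3 Description of Algorithms

### 3.1 AND/OR Search Space

Fix a pseudo tree $\mathcal T$, and let $w_X$ be the product of the functions whose deepest variable is $X$. The *context minimal graph* $CM(\mathcal T)$ has an OR node $(X,c)$ for every assignment $c$ to $ctx(X)$, with value

$$h_X(c)=\sum_{x\in D_X} w_X(c,x)\prod_{Y\text{ child of }X}h_Y(c,x). \tag{1}$$

Here each factor reads only its own arguments. The terms of the sum are the AND children of $(X,c)$, and each points to the OR nodes whose values it uses.

An *evaluation* of $X$ is a computation of one instance of (1), with the multiplications in any order. An algorithm *traverses* $CM(\mathcal T)$ if all its summations are evaluations and it evaluates every OR node. With limited memory, a node may be evaluated more than once. We measure effort by counting evaluations.

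**LEMMA 1** *The tree $\mathcal T$ of a nested sum is a pseudo tree. The subexpression headed by $\sum_X$ has free variables $ctx(X)$, and is the right side of (1).*

**Proof:** By (a), the variables of a function lie on one path from the root, so $\mathcal T$ is a pseudo tree. By (b), each function stands directly under the sum over its deepest variable, which gives (1). The functions inside $\sum_X$ are therefore exactly those that mention $X$ or a descendant of $X$. Their remaining variables form $ctx(X)$. □

### 3.2 Adaptive Caching - AOC(i)

List $ctx(X)$ from the root down as $Y_1,\dots,Y_m$. If $m>i$, the cache of $X$ is indexed by the last $i$ of these variables, and $Y_{m-i}$ is the *flag* of $X$. Otherwise the cache is indexed by the whole context, and there is no flag.

**AOC(i)** is a depth first search. A call of $X$ is made under a *path*, an assignment to the proper ancestors of $X$. The call returns the cached value if there is one. Otherwise it evaluates (1), trying the values of $X$ in a fixed order and calling the children, and caches the result. The cache of $X$ is purged whenever its flag is assigned a value. Put

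$$W(X)=ctx(X)\cup\{\text{ancestors of the flag of }X\},$$

where the second set is empty if there is no flag.

**LEMMA 2** *A call of $X$ is answered from the cache exactly when an earlier call of $X$ agrees with it on $W(X)$. Consequently **AOC(i)** traverses $CM(\mathcal T)$, and evaluates $X$ at most once per assignment to $W(X)$.*

**Proof:** Depth first search meets each path at most once. Two calls of $X$ thus have no purge between them exactly when they agree on the flag and its ancestors. They address the same entry exactly when they agree on the context variables that index the cache. This proves the first claim and the bound. Retrieved values are correct because $ctx(X)\subseteq W(X)$.

Roots are evaluated. If every node of the parent $P$ of $X$ is evaluated, then $X$ is called with every assignment to $ctx(X)\subseteq ctx(P)\cup\{P\}$, and the first call with each assignment evaluates it. □

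### 3.3 Variable Elimination and Conditioning - VEC(i)

A call of **VEC(i)** receives some *factors* (functions or computed tables) and a set of *live* variables. It performs eliminations and then, if live variables remain, ends with one conditioning. If none remain, it returns the product of its factors.

- *Eliminating $X$* replaces the factors that mention $X$ by the table of $\sum_X$ of their product. The table is indexed by the other live variables of these factors, of which there must be at most $i$.
- *Conditioning on $X$* assigns each value to $X$ in turn and recurses on each connected component of the remaining live variables. The results are multiplied with the factors that have no live variable left. The call returns the sum of these products.

As in [Mateescu and Dechter, 2007], an execution has a single conditioning set: its choices of variables are *static*, that is, independent of the assigned values. Their algorithm makes these choices among the leaves of an elimination tree. Our proof allows any choices.

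### 3.4 Tree Decomposition with Conditioning - TDC(i)

A *tree decomposition* is a rooted tree of *clusters* of variables, such that every scope lies in a cluster and the clusters containing any given variable form a nonempty subtree. The *separator* $S_u$ is the intersection of cluster $u$ with its parent, and is empty at the root. The other variables of $u$ are *private* to $u$. Each variable is private to exactly one cluster.

**TDC(i)** requires $|S_u|\le i$ and works from the leaves up. The factors of $u$ are its functions and the messages of its children. Its own *message* is the table on $S_u$ obtained by summing their product over the private variables.

The message is computed by **AOC(i)** on a pseudo tree $\mathcal T_u$ of the *local graph*, in which $S_u$ and the scopes of the factors are cliques. The variables of $S_u$ form a chain at the top of $\mathcal T_u$, and are enumerated without being summed. Each has all its ancestors in its context, so caching skips none of their assignments. A subscript $u$, as in $ctx_u$, refers to this local search.

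We place each function in the highest cluster containing its scope. This loses no generality. A function that moves up has its scope inside every separator it crosses, so no local graph changes, and the local searches visit the same nodes as before.

## 4 AOC(i) Compared to VEC(i)

**Example 1** Take functions $f(A,B,C)$ and $g(C,U,V)$, and $i=1$. Processing the ordering $(V,U,C,B,A)$ from last to first, **VEC(1)** conditions on $A$, eliminates $B$, conditions on $C$, and eliminates $U$ and $V$. It evaluates

$$\sum_A\sum_C\Big(\sum_B f(A,B,C)\Big)\Big(\sum_V\sum_U g(C,U,V)\Big). \tag{2}$$

The pseudo tree is visible in this formula. The root $A$ has child $C$, the children of $C$ are $B$ and $V$, and $V$ has child $U$. The same reading works in general.

**THEOREM 1 (AOC(i) simulates VEC(i))** *For every execution of **VEC(i)**, with static choices, on a model with no determinism, there is a pseudo tree $\mathcal T$ such that both this execution and **AOC(i)** on $\mathcal T$ traverse $CM(\mathcal T)$. Moreover, **AOC(i)** evaluates no node more often than **VEC(i)** does.*

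**Proof:** Run the execution symbolically, keeping conditioned variables as parameters and writing each table as the expression that defines it. Each step introduces one sign $\sum_X$, which encloses all factors that mention $X$. A function comes directly under this sign either because it mentions the eliminated variable $X$, or because the conditioning variable $X$ was its last live variable. The result is therefore a nested sum. Let $\mathcal T$ be its tree.

Let $K(X)$ be the set of conditioning variables whose loops enclose the step that processes $X$. The sum of the first loop is outermost, and that of each further loop lies directly inside the previous one. So $K(X)$ is an initial segment of the path from the root to $X$.

By Lemma 1, $ctx(X)\setminus K(X)$ is the set of live arguments of the result of this step. There are at most $i$ of them for an elimination, and none for a conditioning. Thus **VEC(i)** evaluates $X$ exactly once per assignment to $K(X)\cup ctx(X)$, and traverses $CM(\mathcal T)$.

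Since at most $i$ context variables lie below $K(X)$, the flag of $X$, if there is one, belongs to $K(X)$. Hence $W(X)\subseteq K(X)\cup ctx(X)$, and Lemma 2 completes the proof. □

**Remark.** The inequality can be strict. In (2) we have $ctx(V)=\{C\}$, so **AOC(1)** evaluates each node of $V$ once, while **VEC(1)** does so for every value of $A$.

The counts become identical if the search also purges the cache of $X$ whenever the last variable of $K(X)$ is assigned. The first claim of Lemma 2 then holds with $W'(X)=K(X)\cup ctx(X)$ in place of $W(X)$. When $K(X)$ is nonempty, the parent $P$ of $X$ is its last variable or is processed inside that variable's loop. So $W'(X)\subseteq W'(P)\cup\{P\}$, and the last paragraph of the proof of Lemma 2 shows that every assignment to $W'(X)$ is reached.

## 5 AOC(i) Compared to TDC(i)

Return to Example 1, with root cluster $\{A,B,C\}$ searched in the order $A,C,B$, and child cluster $\{C,U,V\}$ searched in the order $C,V,U$. The message is $\sum_V\sum_U g(C,U,V)$. Substituting it into the root's computation gives (2) again.

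**THEOREM 2 (AOC(i) simulates TDC(i))** *For every execution of **TDC(i)** on a model with no determinism, there is a pseudo tree $\mathcal T$ such that both this execution and **AOC(i)** on $\mathcal T$ traverse $CM(\mathcal T)$.*

**Proof:** Replace every message by the expression that computes it. Let $X$ be private to $u$. The clusters containing $X$ form a subtree with top $u$. So a function or message whose scope contains $X$ is a factor of $u$, or is part of a message to $u$ whose scope contains $X$. That factor is multiplied in at $X$ or below it in $\mathcal T_u$. Hence

$$\text{every function or message with }X\text{ in its scope lies inside }\textstyle\sum_X. \tag{3}$$

Each function has a variable private to its cluster, so its deepest variable there is private, and it stands directly under the sum over that variable. We thus have a nested sum. Let $\mathcal T$ be its tree.

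The free variables of the sum over $X$ come from the scopes of the factors of $u$ inside it. Lemma 1 therefore gives

$$ctx(X)\subseteq ctx_u(X). \tag{4}$$

By Lemma 2, the local search evaluates this sum for every assignment to $ctx_u(X)$, so **TDC(i)** traverses $CM(\mathcal T)$. By the same lemma, so does **AOC(i)** on $\mathcal T$. □

Both simulation statements are now proved. To compare repeated evaluations as well, we need an exact count, because **TDC(i)** has purges of its own. Put $Q(X)=\emptyset$ at a root, and for $X$ with parent $P$ put

$$Q(X)=\big(Q(P)\cup\{P\}\big)\cap W(X).$$

By induction from the root, $ctx(X)\subseteq Q(X)\subseteq W(X)$.

**LEMMA 3** ***AOC(i)** evaluates $X$ exactly once per assignment to $Q(X)$.*

**Proof:** Call the first value of every domain $0$. We claim that $X$ is evaluated under exactly the paths that are $0$ outside $Q(X)$. This is clear at a root. If it holds for the parent $P$, then $X$ is called under the paths that are $0$ outside $Q(P)\cup\{P\}$, in lexicographic order. By Lemma 2, among the calls that agree on $W(X)$ only the first is evaluated. It is the one that is also $0$ outside $W(X)$. □

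Call an execution of **TDC(i)** *aligned* if every separator has the same order in the pseudo trees of its two clusters. Mateescu and Dechter rearrange the separators in this way in their proof. Call it *tight* if every variable of each $S_u$ occurs in a function placed in $u$ or below $u$. In a tight execution each message has its whole separator as free variables, so (4) is an equality.

**THEOREM 3** *If the execution in Theorem 2 is aligned, then **AOC(i)** on $\mathcal T$ evaluates no node more often than **TDC(i)** does. If it is also tight, they evaluate every node equally often.*

**Proof:** First, if $Y$ is above $Z$ in $\mathcal T_u$, then it is above $Z$ in $\mathcal T$. For private $Y$, this is how the local sums are nested. For $Y\in S_u$ and private $Z$, apply (3) to the message of $u$. If both are in $S_u$, alignment reduces the claim to the parent cluster.

By Lemma 3, it suffices to show $Q(X)\subseteq Q_u(X)$ for $X$ private to $u$, with equality in the tight case. We proceed down $\mathcal T_u$. If $X$ has no private parent, both contexts in (4) lie in $S_u$. Neither search then has a flag for $X$, and the claim is (4) itself.

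Otherwise $X$ has the same parent $P$ in both trees. Let $Y\in Q(P)\cup\{P\}$. By induction $Y\in Q_u(P)\cup\{P\}$, so $Y$ is an ancestor of $X$ in both. Now $Y\in W(X)$ means that $Y$ is in $ctx(X)$ or is above more than $i$ members of $ctx(X)$. By (4) and the agreement of the orders, this implies $Y\in W_u(X)$. The converse holds when (4) is an equality. □

The order of a separator does not matter in Theorem 2. It does affect the flags, and Theorem 3 fails without alignment, whichever pseudo tree is used.

**PROPOSITION 1** *For every $k\ge2$ there is a model with no determinism, on 20 variables of domain size $k$, for which an unaligned execution of **TDC(2)** evaluates each variable at most $k^3$ times, while **AOC(2)** on any pseudo tree evaluates some variable at least $k^4$ times.*

**Proof:** Take adjacent variables $A,B$ and six disjoint triangles $\{U,V,E\}$. Join every $U$ and $V$ to both $A$ and $B$. Join $E$ to $A$ in three triangles, and to $B$ in the other three. Put a positive function on each edge.

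Use the root cluster $\{A,B\}$ with six children $\{A,B,U,V,E\}$. Search a child along the chain $A,B,U,V,E$ if $E$ is adjacent to $A$, and along $B,A,U,V,E$ otherwise. Every set $W_u(X)$ has at most three members, which gives the upper bound.

Now take any pseudo tree. By symmetry, let $A$ be above $B$. Consider the three triangles whose vertices are all adjacent to $B$. If each contains an ancestor of $B$, then $|ctx(B)|\ge4$. Otherwise one of them lies on a path below $B$. If its deepest vertex is $U$ or $V$, that vertex has at least four context variables.

In the remaining case, say its order is $U,V,E$. A variable below $A$ on the path down to $V$ has $A$ in its context. A variable below $V$ on the path down to $E$ has $B,U,V$ in its context, so $A$ is above its flag. The recurrence for $Q$ gives $Q(E)\supseteq\{A,B,U,V\}$. In every case some $Q(X)$ has at least four members, and Lemma 3 applies. □

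## 6 Conclusion

On a model with no determinism, an execution of **VEC(i)** or **TDC(i)** with static choices evaluates a nested sum, and **AOC(i)** on the tree of that sum traverses the same context minimal graph. For **VEC(i)**, the search needs no additional evaluations, because every flag is among the enclosing conditioning variables. For **TDC(i)**, the same guarantee holds when the separator orders are aligned, and can fail otherwise.
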